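\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\va}[1]{\boldsymbol{#1}}

\begin{document}

\title{A Short Proof of the Confidence Guarantee for\\
Negative-Binomial Monte Carlo Simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Mendo and Hernando proved that the negative-binomial Monte Carlo estimator of a probability $p$ falls in $[p/\mu_2,\, p\mu_1]$ with a confidence that is larger, for every $p$, than its limit as $p \rightarrow 0$, provided that $\mu_1$ and $\mu_2$ are large enough. This paper gives a short, self-contained proof, in which both tails are obtained from one identity for binomial probabilities. The proof also needs weaker hypotheses: $\mu_1>1$ is arbitrary and $\mu_2 \geq (N+1)/(N-1)$, where $N$ is the number of occurrences at which the simulation stops.
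\end{abstract}

\section{Introduction}
\label{sec: intro}

The number of Monte Carlo trials needed to estimate a probability $p$ with a given relative accuracy depends on $p$ itself. The negative-binomial Monte Carlo (NBMC) technique \cite{Mendo06} avoids this difficulty by running the simulation until the event of interest has been seen $N$ times. Its accuracy can be measured by the confidence $c$, the probability that the estimate lies in $[p/\mu_2,\, p\mu_1]$ for given $\mu_1$, $\mu_2>1$. The limit of $c$ as $p \rightarrow 0$ is\footnote{Here $\gamma(N,x) = \int_0^x t^{N-1}e^{-t}\,dt/(N-1)! = 1-e^{-x}\sum_{k=0}^{N-1} x^k/k!$. This is the probability that a Poisson variable with mean $x$ is at least $N$.} \cite{Mendo06}
\begin{equation}
\label{eq: cbar}
\bar c = \gamma(N,(N-1)\mu_2) - \gamma\left(N,\frac{N-1}{\mu_1}\right).
\end{equation}
Mendo and Hernando \cite[proposition 1]{Mendo08} showed that $c>\bar c$ for all $p \in (0,1)$ whenever $N \geq 3$ and
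\begin{equation}
\label{eq: old}
\mu_2 \geq \frac{N+\sqrt N}{N-1}, \quad
\mu_1 \geq \frac{N-1}{N-\frac 1 2-\sqrt{N-\frac 1 2}}.
\end{equation}
Their proof takes the bound for one tail from \cite[appendix C]{Mendo06}. For the other tail it compares a sum with an integral, which requires checking the sign of every coefficient of two power series, with separate cases for $N=3$, $N=4$ and $N \geq 5$. They carried this analysis over to a related estimator in \cite[proposition 3]{Mendo10}.

The approach taken here comes from the Poisson approximation to the binomial distribution. Anderson and Samuels \cite[corollary 2.1]{Anderson67}, building in part on Hoeffding \cite{Hoeffding56}, proved that binomial tails with a fixed mean converge monotonically to their Poisson limits. Pinelis \cite[theorem 3]{Pinelis20} gave a direct proof, based on an identity for the difference between consecutive terms. His argument, which is reproduced in full below, settles one tail of the NBMC estimator. For the other tail those results are not enough, because rounding the number of trials to an integer moves the binomial mean in the unfavourable direction. The new step is to estimate the same identity with a weight $1/t^2$, which absorbs the rounding exactly. This has two consequences:
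\begin{itemize}
\item
Each tail is reduced to a one-line estimate, which only uses the location of the maximum of $t^r(1-t)^s$. There are no series expansions or special values of $N$, and no result from the cited papers is assumed.
\item
The condition on $\mu_1$ in \eqref{eq: old} disappears, and $\sqrt N$ is replaced by $1$ in the condition on $\mu_2$.
\end{itemize}
Section \ref{sec: result} states and proves the result, using a lemma from the Appendix. Section \ref{sec: concl} concludes.

\section{Result}
\label{sec: result}

Fix an integer $N \geq 2$. In a sequence of independent trials, each with success probability $p$, let $\va n$ be the index\footnote{As in \cite{Mendo08}, bold symbols are random variables.} of the trial that gives the $N$-th success. The NBMC estimator and its confidence are
\begin{equation}
\label{eq: est}
\hat{\va p} = \frac{N-1}{\va n}, \qquad
c = \Pr[p/\mu_2 \leq \hat{\va p} \leq p\mu_1].
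\end{equation}
For $t \in [0,1]$ and integer $n \geq 0$, let\footnote{An empty sum is $0$, and $0^0=1$.}
\begin{equation}
\label{eq: F}
F_n(t) = \sum_{k=N}^{n} \binom n k t^k (1-t)^{n-k}
\end{equation}
be the probability of at least $N$ successes in $n$ trials with success probability $t$. Thus $\Pr[\va n \leq n] = F_n(p)$. For $n \geq N$ and $0<t \leq 1$,
\begin{equation}
\label{eq: f}
F_n(t)-F_{n-1}(t) = f_n(t), \qquad
F_n'(t) = \frac{n f_n(t)}{t},
\end{equation}
where $f_n(t) = \binom{n-1}{N-1} t^N (1-t)^{n-N}$. The first equality holds because both sides give the probability that the $N$-th success occurs at trial $n$. The second holds because the sum \eqref{eq: F} telescopes when differentiated. In particular, $F_n$ is strictly increasing for $n \geq N$.

\begin{proposition}
\label{prop: main}
Let $c$ and $\bar c$ be given by \eqref{eq: est} and \eqref{eq: cbar}. Then $c>\bar c$ for every $p \in (0,1)$ if
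\begin{equation}
\label{eq: new}
\mu_2 \geq \frac{N+1}{N-1}, \quad \mu_1>1.
\end{equation}
\end{proposition}

\begin{proof}
Put $a=(N-1)/\mu_1 < N-1$ and $b=(N-1)\mu_2 \geq N+1$. The event in \eqref{eq: est} is $a/p \leq \va n \leq b/p$. Hence
\[
c = F_{n_2}(p)-F_{n_1}(p), \qquad
n_1 = \lceil a/p \rceil-1, \quad n_2 = \lfloor b/p \rfloor.
\]
If $n_1<N$ then $F_{n_1}(p)=0 \leq \gamma(N,a)$. Otherwise, since $p<a/n_1$, part (i) of Lemma \ref{lem: main} in the Appendix gives
\[
F_{n_1}(p) \leq F_{n_1}\left(\frac{a}{n_1}\right) \leq \gamma(N,a).
\]
Since $n_2+1>b/p>b \geq N+1$, part (ii) gives
\[
F_{n_2}(p) > F_{n_2}\left(\frac{b}{n_2+1}\right) \geq \gamma(N,b).
\]
Subtracting, $c>\gamma(N,b)-\gamma(N,a)=\bar c$.
\end{proof}

Conditions \eqref{eq: old} imply \eqref{eq: new}, so Proposition \ref{prop: main} contains \cite[proposition 1]{Mendo08}.

For an interval with $\mu_1=\mu_2=1+m$, the confidence $\bar c$ is now guaranteed for all error margins
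\begin{equation}
m \geq \frac{2}{N-1},
\end{equation}
whereas \eqref{eq: old} requires $m \geq (\sqrt N+1)/(N-1)$. For example, with $N=30$ the smallest margin covered drops from about $22.3\%$ to about $6.9\%$.

The bound on $\mu_2$ in \eqref{eq: new} cannot be lowered while $\mu_1$ remains arbitrary. To see this, suppose that $b<N+1$. For all large $n$ we have $b/n \leq (N+1)/(n+1)$, so the function $t f_n(t)$ in the proof of Lemma \ref{lem: main}(ii) is strictly increasing on $[u,v]$, and \eqref{eq: upper} is strictly reversed. The sequence $F_n(b/(n+1))$ is then eventually strictly increasing, and so it is eventually below its limit $\gamma(N,b)$. Fix such an $n$, and take $p$ slightly larger than $b/(n+1)$. Then $n_2=n$ and $c \leq F_n(p)<\gamma(N,b)$ for every $\mu_1$, which gives $c<\bar c$ when $\mu_1$ is large enough.

\section{Conclusions}
\label{sec: concl}

The confidence guarantee for the NBMC estimator follows from the monotonicity of two sequences of binomial tails, $F_n(a/n)$ and $F_n(b/(n+1))$, and one identity proves both to be monotone. The argument shows that \eqref{eq: cbar} is a lower bound on the confidence for all $p$, all $\mu_1>1$ and all $\mu_2 \geq (N+1)/(N-1)$.

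\appendix

\section{Appendix}

Part (i) of the next lemma is due to Anderson and Samuels \cite{Anderson67}. Identity \eqref{eq: step} and its use in part (i) are those of Pinelis \cite[eq.~(2.14)]{Pinelis20}, who derives the identity from incomplete beta integrals. Part (ii) is the step added here.

\begin{lemma}
\label{lem: main}
Let $N \geq 2$ and $n$ be integers.
\begin{itemize}
\item[(i)]
If $0<a \leq N-1$ and $n \geq N$, then $F_n(a/n) \leq \gamma(N,a)$.
\item[(ii)]
If $b \geq N+1$ and $n+1 \geq b$, then $F_n(b/(n+1)) \geq \gamma(N,b)$.
\end{itemize}
\end{lemma}

\begin{proof}
By Poisson's limit theorem, $F_n(t_n) \rightarrow \gamma(N,x)$ whenever $n t_n \rightarrow x$ as $n \rightarrow \infty$. It is therefore enough to show that $F_n(a/n)$ is nondecreasing in $n$ and that $F_n(b/(n+1))$ is nonincreasing in $n$. For $n \geq N$ and $0<u<v \leq 1$, \eqref{eq: f} gives
\begin{equation}
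\label{eq: step}
F_n(u)-F_{n-1}(v) = f_n(v) - n\int_u^v \frac{f_n(t)}{t}\,dt.
\end{equation}
Recall also that $t^r(1-t)^s$, with $r>0$ and $s \geq 0$, increases on $[0,\, r/(r+s)]$ and decreases on $[r/(r+s),\, 1]$.

(i) For $n \geq N$, take $u=a/n$ and $v=a/(n-1)$. The function $f_n(t)/t$ is proportional to $t^{N-1}(1-t)^{n-N}$, and $v \leq (N-1)/(n-1)$, so it increases on $[u,v]$. Hence
\begin{equation}
\label{eq: lower}
n\int_u^v \frac{f_n(t)}{t}\,dt \leq n\,\frac{f_n(v)}{v}\,(v-u) = f_n(v),
\end{equation}
and \eqref{eq: step} yields $F_n(a/n) \geq F_{n-1}(a/(n-1))$.

(ii) For $n \geq b$, take $u=b/(n+1)$ and $v=b/n$. The function $t f_n(t)$ is proportional to $t^{N+1}(1-t)^{n-N}$, and $u \geq (N+1)/(n+1)$, so it decreases on $[u,v]$. Hence
\begin{equation}
\label{eq: upper}
n\int_u^v t f_n(t)\,\frac{dt}{t^2} \geq n v f_n(v) \left(\frac 1 u-\frac 1 v\right) = f_n(v),
\end{equation}
and \eqref{eq: step} yields $F_n(b/(n+1)) \leq F_{n-1}(b/n)$.
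\end{proof}

\end{document}
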